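\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.2cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}

\begin{document}

\title{A Short Proof of a Corrected Maximum Principle\\ for Markov Regime-Switching Recursive Utilities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the global maximum principle of Zhang and Li for regime-switching recursive utilities. The setting is theirs: the state and the Brownian motion are scalar, the coefficients have bounded first and second derivatives, and a predictable control with a compact, possibly nonconvex, domain enters both the diffusion and the jumps. Two examples show that the theorem is false as printed. Its quadratic jump term must be replaced by an exact increment of the cost, and the sign of an adjoint weight must be retained. We prove the corrected theorem with no additional hypothesis. The proof uses no variational equations and no stochastic flows, and it needs only one estimate with a rate. The printed inequality follows when the weight is positive and either the jump coefficient is uncontrolled or the system is affine in the state variables.
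\end{abstract}

\section{Introduction}

In a regime-switching model, the coefficients of a diffusion depend on a finite-state Markov chain, whose states may describe the phases of a market. Suppose that the state can also jump when the regime changes, and that performance is measured by a recursive utility in the sense of Duffie and Epstein \cite{DE} and El Karoui et al.\ \cite{KPQ}. One then has to control a forward-backward stochastic differential equation (FBSDE) driven by a Brownian motion and by the jump martingales of the chain.

For diffusions with a nonconvex control domain, Peng \cite{Peng} obtained the maximum principle by introducing a second-order adjoint equation. Tang and Li \cite{TL} applied his method to systems with jumps. Hu \cite{Hu} settled the case of recursive utilities with Brownian noise, and Zhang and Li \cite[Theorem 15]{ZL} stated the regime-switching counterpart of Hu's theorem. A mean-field regime-switching model with a continuous state was treated by Hao et al.\ \cite{HWX}. All these works approximate the perturbed state by solutions of first- and second-order variational equations. In the recursive case they expand the backward equation as well. Most of the effort goes into the remainders of these expansions.

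Controlled jumps raise a further difficulty. A perturbation of duration $\eps$ meets a jump with probability of order $\eps$, and it then moves the state by an amount that is not small. Song et al.\ \cite{STW} pointed out that the usual moment estimates fail for this reason. They passed to progressive controls, which can be left unchanged at the jump times; see \cite{ZS,WSS} for forward-backward systems in that framework. For predictable controls, Ma, Meng and Tang \cite{MMT} recently showed that the condition of Tang and Li can fail. They replaced its quadratic jump term by an exact increment of the conditional cost. Their paper is the closest to ours, and this form of the jump correction is due to them. They consider non-recursive costs with Poisson noise and random coefficients, in any dimension $n$. Their proof constructs a smooth random field from the inverse stochastic flow and applies the It\^o--Wentzell formula. It requires an invertible jump map and more than $n/2+6$ bounded derivatives.

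Our purpose is to give a simple proof of the main theorem of \cite{ZL}. That theorem is false as printed (Examples \ref{ex1} and \ref{ex2}), so what we prove is a corrected statement, Theorem \ref{main}. It holds under the hypotheses of \cite{ZL}, recalled in Section \ref{sec2}, and in the same scalar setting. One correction is the jump term just described, which here also enters the generator. The other is a scalar weight $\chi$ that can change sign. Corollary \ref{cor} recovers the printed inequality when $\chi$ is positive and either the jump coefficient is uncontrolled or the system is affine.

The proof rests on two observations. Let $\xi$ be the exact difference between the perturbed and the optimal state, and let $p,P$ be the adjoint processes.
\begin{itemize}
\item Substitute $\bar y+p\xi+\frac12P\xi^2$ into the perturbed backward equation. The adjoint equations say precisely that the error is $o(\xi^2)$ wherever the control is unchanged. Where it is changed, the error at $\xi=0$ is the increment of the Hamiltonian.
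\item End the perturbation at the first switch that it meets. Before that switch, $\xi$ is of order $\sqrt\eps$ in every $L^k$. At the switch we use the true remaining cost, of which only Lipschitz continuity is needed.
\end{itemize}
Hence neither equation is expanded, and the remaining cost is never differentiated. The adjoint equations and the quadratic comparison process come from Hu \cite{Hu}, who forms the latter with the variational processes in place of $\xi$. Representations of a cost difference through the adjoint processes appear in Mou and Yong \cite{MY}, and the first-order process $\bar y+p\xi$ is used in the appendix of Hu et al.\ \cite{HJX}. We linearize the difference of two backward equations as in \cite{KPQ}.

Section \ref{sec2} fixes the model. Section \ref{sec3} introduces the stopped spike variation. Section \ref{sec4} contains the maximum principle and the examples, and Section \ref{sec5} some closing comments. A standard lemma is proved in the Appendix.

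\section{Preliminaries}\label{sec2}

Fix $T>0$. Let $W$ be a real Brownian motion on $(\Omega,\cF,\mathbb P)$. Let $\alpha$ be an independent Markov chain with states $e_1,\dots,e_D$, transition rates $\lambda_{ij}$ and a deterministic initial state. We use the augmented filtration $(\cF_t)$ of $(W,\alpha)$. Let $\Phi_j$ count the switches into $e_j$, and put
\[
\lambda_j(t)=\sum_{i\ne j}\lambda_{ij}I_{\{\alpha(t-)=e_i\}},\qquad
\dd\tilde\Phi_j=\dd\Phi_j-\lambda_j\,\dd t,\qquad \lambda_0=1.
\]
The martingales $M=(M_0,\dots,M_D)=(W,\tilde\Phi_1,\dots,\tilde\Phi_D)$ satisfy $\dd\langle M_i,M_j\rangle=\delta_{ij}\lambda_j\dd t$. Every square-integrable martingale is a constant plus $\int Z\cdot\dd M$ with $Z$ predictable \cite[Section III.4]{JS}. In such representations we take $Z_j=0$ where $\lambda_j=0$. We write $\|\cdot\|_k$ for the norm of $L^k(\Omega)$. The letter $K$ stands for constants that never depend on the parameter $\eps$ below. Sums over $j$ run from $1$ to $D$ unless otherwise indicated.

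Let $U$ be a compact subset of a Euclidean space, and let $\mathcal U_{ad}$ be the set of predictable $U$-valued processes. With $Z=(z,\kappa_1,\dots,\kappa_D)$, the controlled system is
\begin{equation}\label{sys}
\left\{\begin{aligned}
\dd x(t)&=b\,\dd t+\sigma\,\dd W(t)+\sum_j\gamma_j\,\dd\tilde\Phi_j(t), & x(0)&=x_0\in\R,\\
-\dd y(t)&=f(t,x(t-),y(t-),Z(t),u(t),\alpha(t-))\,\dd t-Z(t)\cdot\dd M(t), & y(T)&=g(x(T),\alpha(T)),
\end{aligned}\right.
\end{equation}
where $b,\sigma,\gamma_j$ are evaluated at $(t,x(t-),u(t),\alpha(t-))$. The cost to be minimized over $\mathcal U_{ad}$ is $J(u)=y(0)$. The following conditions are in force throughout.

\begin{description}
\item[(A1)] The real functions $b,\sigma,\gamma_j,f,g$ are Borel, continuous in $u$, and uniformly bounded at $(x,y,Z)=0$. In regime $e_i$, the generator $f$ does not depend on $\kappa_j$ if $j=i$ or $\lambda_{ij}=0$.
\item[(A2)] These functions are twice differentiable in $(x,y,Z)$, with uniformly bounded first and second derivatives.
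\end{description}

\begin{remark}
These conditions follow from the hypotheses of \cite{ZL}, read as they are used there: $\gamma$ obeys the same conditions as $\sigma$, and $f$ is Lipschitz in $\kappa$ for the seminorm $(\sum_j\lambda_j\kappa_j^2)^{1/2}$. In \cite{ZL}, predictability is expressed by writing $u(t-)$ in $\gamma$. Admitting only controls with left limits would change nothing below. Indeed, step controls are dense for convergence in $\dd t\otimes\dd\mathbb P$-measure, and $J$ is continuous for this convergence by the next lemma.
\end{remark}

We need only the usual a priori estimates, whose proof is recalled in the Appendix.

\begin{lemma}\label{std}
Let $k\ge2$. Let $\mu(t,x)$, $\nu(t,x)$ and $\psi(t,y,Z)$ be predictable, and uniformly Lipschitz in their space variables. Whenever the right-hand sides below are finite, the following hold.
\begin{itemize}
\item[(i)] For predictable $Z$, we have $\E\sup_t|\int_0^tZ\cdot\dd M|^k\le K\,\E\int_0^T|Z|^k\dd t$.
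\item[(ii)] The equation $\dd X=\mu(t,X(t-))\dd t+\nu(t,X(t-))\cdot\dd M$, with $X(0)$ given, has a unique solution, and
\[
\E\sup_t|X(t)|^k\le K\,\E\Big[|X(0)|^k+\int_0^T\big(|\mu(t,0)|+|\nu(t,0)|\big)^k\dd t\Big].
\]
\item[(iii)] The equation $-\dd Y=\psi(t,Y,Z)\dd t-Z\cdot\dd M$, with $Y(T)$ given, has a unique square-integrable solution, and
\[
\Big\|\sup_t|Y(t)|\Big\|_k+\Big\|\Big(\int_0^T|Z|^2\dd t\Big)^{1/2}\Big\|_k
\le K\Big\||Y(T)|+\int_0^T|\psi(t,0,0)|\dd t\Big\|_k .
\]
\end{itemize}
The same is true on $[\tau,T]$ for any stopping time $\tau\le T$, with $K$ independent of $\tau$.
\end{lemma}

The difference of two solutions solves an equation of the same type, so (ii) and (iii) are also stability estimates. They show that \eqref{sys} is well posed, and that $\sup|x|$, $\sup|y|$ and $\int_0^T|Z|^2\dd t$ have moments of all orders.

\section{Spike variation stopped at a switch}\label{sec3}

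Fix $\bar u\in\mathcal U_{ad}$, with trajectory $(\bar x,\bar y,\bar Z)$. From now on we omit the regime from the arguments of the coefficients. For $\varphi=b,\sigma,\gamma_j$, $h\in\R$ and $v\in U$, put
\[
\delta\varphi(t,h,v)=\varphi(t,\bar x(t-)+h,v)-\varphi(t,\bar x(t-),\bar u(t)).
\]
This function has bounded first and second derivatives in $h$, and
\begin{equation}\label{delta}
|\delta\varphi(t,h,v)|\le K|h|+K(1+|\bar x(t-)|)I_{\{v\ne\bar u(t)\}}.
\end{equation}

We first record the cost of displacing the state at a switch. Let $\tau_0=0$, and let $\tau_n$ be the minimum of $T$ and the $n$-th switching time. For $\vartheta\in L^2(\cF_{\tau_n})$, solve \eqref{sys} on $[\tau_n,T]$ with control $\bar u$ and initial state $\bar x(\tau_n)+\vartheta$. Denote the resulting value of $y(\tau_n)-\bar y(\tau_n)$ by $V_n(\vartheta)$. In particular, $V_n(0)=0$.

\begin{lemma}\label{field}
There are predictable random functions $\Gamma_j(t,h)$, $K$-Lipschitz in $h$ and zero at $h=0$, such that for all $n\ge1$ and $\vartheta\in L^2(\cF_{\tau_n})$,
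\begin{equation}\label{Gamma}
V_n(\vartheta)=\Gamma_j(\tau_n,\vartheta)\quad\text{a.s. on the event that $\alpha$ switches into $e_j$ at $\tau_n$.}
\end{equation}
This property determines $\Gamma_j(t,\cdot)$ up to a $\lambda_j\dd t\otimes\dd\mathbb P$-null set.
\end{lemma}

\begin{proof}
Multiply the difference of two restarted systems by $I_C$, where $C\in\cF_{\tau_n}$. Lemma \ref{std} gives $\|I_C(V_n(\vartheta)-V_n(\vartheta'))\|_2\le K\|I_C(\vartheta-\vartheta')\|_2$. Since $C$ is arbitrary,
\begin{equation}\label{lip}
|V_n(\vartheta)-V_n(\vartheta')|\le K|\vartheta-\vartheta'|\quad\text{a.s.}
\end{equation}
For rational $h$, let $Z'$ be the integrand of the martingale $Y'(t)=\E[V_n(h)\mid\cF_t]$, and set
\[
\Gamma_j(t,h)=Y'(t-)+Z'_j(t),\qquad \tau_{n-1}<t\le\tau_n.
\]
This process is predictable. If $\alpha$ switches into $e_j$ at $\tau_n$, its value there is $Y'(\tau_n)=V_n(h)$. Consider the predictable set on which $\Gamma_j(t,\cdot)$ fails to be $K$-Lipschitz on the rationals or to vanish at $0$. By \eqref{lip}, it almost surely contains no switch into $e_j$. Redefine $\Gamma_j=0$ on this set, and extend $\Gamma_j$ to real $h$ by continuity. On the event in \eqref{Gamma}, inequality \eqref{lip} gives $|V_n(\vartheta)-\Gamma_j(\tau_n,\vartheta)|\le2K|\vartheta-h|$ for all rational $h$, which proves \eqref{Gamma}. Uniqueness holds because $\E\int I_C\,\dd\Phi_j=\E\int I_C\lambda_j\,\dd t$ for predictable sets $C$.
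\end{proof}

Now fix $u\in\mathcal U_{ad}$ and $0\le t_0<t_0+\eps<T$. Let $\rho$ be the first switching time in $(t_0,t_0+\eps]$, with $\rho=\infty$ if there is none. Note that $\mathbb P(\rho<\infty)\to0$ as $\eps\downarrow0$. Define
\[
E_\eps=\big(t_0,(t_0+\eps)\wedge\rho\big],\qquad
u^\eps(t)=\begin{cases}u(t),&t\in E_\eps,\\ \bar u(t),&t\notin E_\eps.\end{cases}
\]
The stochastic interval $E_\eps$ is predictable, so $u^\eps$ is admissible. Let $(x^\eps,y^\eps,Z^\eps)$ be its trajectory, and put
\[
\xi=x^\eps-\bar x,\qquad \xi^*=\sup\{|\xi(t)|:\ t\le T,\ t<\rho\}.
\]

\begin{lemma}\label{spike}
The perturbed trajectory has the following properties.
\begin{itemize}
\item[(i)] For each $k\ge2$, we have $\|\xi^*\|_k\le K\sqrt\eps$.
\item[(ii)] On $\{\rho<\infty,\ \alpha(\rho)=e_j\}$, we have $y^\eps(\rho)-\bar y(\rho)=\Gamma_j(\rho,\xi(\rho))$.
\item[(iii)] As $\eps\downarrow0$, $(x^\eps,y^\eps,Z^\eps)\to(\bar x,\bar y,\bar Z)$ in $L^2(\dd t\otimes\dd\mathbb P)$.
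\end{itemize}
\end{lemma}

\begin{proof}
Let $\hat\xi$ equal $\xi$ before $\rho$, and $\xi(\rho-)$ from $\rho$ on. The only possible switch in $E_\eps$ is at $\rho$, so
\[
\dd\hat\xi=I_{\{t\le\rho\}}\Big[\Big(\delta b-I_{E_\eps}\sum_j\lambda_j\delta\gamma_j\Big)\dd t+\delta\sigma\,\dd W+I_{E_\eps^c}\sum_j\delta\gamma_j\,\dd\tilde\Phi_j\Big],
\]
with coefficients evaluated at $(t,\hat\xi(t-),u^\eps(t))$. By \eqref{delta}, the jump integrands are bounded by $K|\hat\xi(t-)|$, and the other two by $K|\hat\xi(t-)|+K(1+\sup|\bar x|)I_{E_\eps}$. Apply Lemma \ref{std}(i) to the jump integrals and the Burkholder--Davis--Gundy inequality to the Brownian one. This gives
\[
\E\sup_{t'\le t}|\hat\xi(t')|^k\le K\eps^{k/2}+K\int_0^t\E|\hat\xi(t')|^k\dd t',
\]
and Gronwall's inequality yields (i).

On the event $\{\rho=\tau_n\}\in\cF_{\tau_n}$ we have $u^\eps=\bar u$ after $\tau_n$. By uniqueness, $y^\eps(\tau_n)-\bar y(\tau_n)=V_n(\xi(\tau_n))$ on this event, so (ii) follows from \eqref{Gamma}. Finally, the coefficients have linear growth and are changed only within $(t_0,t_0+\eps]$. Hence the stability estimates of Lemma \ref{std} with $k=2$ give (iii).
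\end{proof}

\section{Maximum principle for recursive utilities}\label{sec4}

In this section $\bar x,\bar y,p,P$, when written without a time argument, denote left limits at $t$. Derivatives of the coefficients without arguments are taken along $(\bar x,\bar y,\bar Z,\bar u)$, and $\bar f=f(t,\bar x,\bar y,\bar Z,\bar u)$. The gradient and the Hessian of $f$ in $(x,y,Z)$ are $\nabla f$ and $\nabla^2f$.

The adjoint equations are
\begin{align}
-\dd p(t)&=F\,\dd t-q\,\dd W-\sum_js_j\,\dd\tilde\Phi_j, & p(T)&=g_x(\bar x(T)),\label{adj1}\\
-\dd P(t)&=G\,\dd t-Q\,\dd W-\sum_jS_j\,\dd\tilde\Phi_j, & P(T)&=g_{xx}(\bar x(T)),\label{adj2}\\
\dd\chi(t)&=\chi(t-)\Big(f_y\,\dd t+\sum_{j=0}^D\frac{f_{Z_j}}{\lambda_j}\,\dd M_j\Big), & \chi(0)&=1,\label{adj3}
\end{align}
where $0/0=0$ and
\begin{align*}
F&=pb_x+q\sigma_x+\sum_j\lambda_js_j\gamma_{j,x}+\nabla f\cdot n_1,\\
G&=pb_{xx}+2Pb_x+q\sigma_{xx}+2Q\sigma_x+P\sigma_x^2\\
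&\quad+\sum_j\lambda_j\big[s_j\gamma_{j,xx}+2S_j\gamma_{j,x}+(P+S_j)\gamma_{j,x}^2\big]+\nabla f\cdot n_2+n_1\cdot\nabla^2f\,n_1,\\
n_1&=\Big(1,\ p,\ q+p\sigma_x,\ \big(s_j+(p+s_j)\gamma_{j,x}\big)_j\Big),\\
n_2&=\Big(0,\ P,\ Q+2P\sigma_x+p\sigma_{xx},\ \big((P+S_j)(1+\gamma_{j,x})^2-P+(p+s_j)\gamma_{j,xx}\big)_j\Big).
\end{align*}
These are the equations of \cite[Section 4]{ZL} with misprints removed. The term $\delta\gamma^j_x$ in their $A_8^j$ becomes $s_j\gamma_{j,x}$, and the indices and sums over $j$ are made consistent. These changes have no effect on our examples.

The generator $F$ is affine in $(p,q,s)$ with bounded coefficients. The generator $G$ is affine in $(P,Q,S)$, with bounded linear part and a free term bounded by $K(1+|p|+|q|+|s|)^2$. The coefficients of \eqref{adj3} are bounded by (A1)--(A2), as $\lambda_j$ takes finitely many values. Thus Lemma \ref{std} solves the three equations in turn, for every $k$. In particular, if
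\[
\Lambda(t)=(1+|\bar x|)^2\big(1+|\bar y|+|\bar Z|+|p|+|q|+|s|+|P|+|Q|+|S|\big),
\]
then $\int_0^T\Lambda^2\dd t$ has moments of all orders, $|F|\le K\Lambda$ and $|G|\le K\Lambda^2$.

Introduce the polynomials
\[
\pi(t,h)=ph+\tfrac12Ph^2,\qquad \Pi_j(t,h)=(p+s_j)h+\tfrac12(P+S_j)h^2 .
\]
A switch into $e_j$ at time $t$ turns $\pi$ into $\Pi_j$. For $\Psi=\Gamma$ or $\Psi=\Pi$, define
\begin{equation}\label{Ham}
\begin{aligned}
\cH^\Psi(t,v)={}&p\,\delta b+q\,\delta\sigma+\tfrac12P(\delta\sigma)^2+\sum_j\lambda_j\big[\Psi_j(t,\delta\gamma_j)-p\,\delta\gamma_j\big]\\
&+f\Big(t,\bar x,\bar y,\bar z+p\,\delta\sigma,\big(\bar\kappa_j+\Psi_j(t,\delta\gamma_j)\big)_j,v\Big)-\bar f,
\end{aligned}
\end{equation}
where $\delta\varphi=\delta\varphi(t,0,v)$. Note that $\cH^\Psi(t,\bar u(t))=0$. The function $\cH^\Pi(t,v)$ is the increment, from $\bar u(t)$ to $v$, of the Hamiltonian $\mathbb H$ of \cite{ZL}. Thus \cite[Theorem 15]{ZL} asserts that an optimal control satisfies
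\begin{equation}\label{printed}
\cH^\Pi(t,v)\ge0\quad\text{for all }v\in U,\quad \dd t\otimes\dd\mathbb P\text{-a.e.}
\end{equation}

We next extend \eqref{Ham} to a displaced state. With $\delta\varphi=\delta\varphi(t,h,v)$, set
\begin{align*}
c_0&=qh+\tfrac12Qh^2+(p+Ph)\delta\sigma,\qquad c_j=\Psi_j(t,h+\delta\gamma_j)-\pi(t,h),\qquad c=(c_0,\dots,c_D),\\
a&=(p+Ph)\delta b+(q+Qh)\delta\sigma+\tfrac12P(\delta\sigma)^2
+\sum_j\lambda_j\big[\Psi_j(t,h+\delta\gamma_j)-\Pi_j(t,h)-(p+Ph)\delta\gamma_j\big],
\end{align*}
and define the \emph{residual}
\begin{equation}\label{res}
R^\Psi(t,h,v)=a+f\big(t,\bar x+h,\bar y+\pi(t,h),\bar Z+c,v\big)-\bar f-Fh-\tfrac12Gh^2 .
\end{equation}
These are the terms that It\^o's formula will produce in \eqref{ito}. By inspection, $R^\Psi(t,0,v)=\cH^\Psi(t,v)$. The following lemma is ordinary calculus at a fixed $(t,\omega)$.

\begin{lemma}\label{calc}
\emph{(i)} For $\Psi=\Pi$ and $v=\bar u(t)$, we have $R^\Pi=o(h^2)$ as $h\to0$, and
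\[
|R^\Pi|\le K\Lambda^2(1+|h|)^2h^2,\qquad |\pi|+|c|\le K\Lambda(1+|h|)|h| .
\]
\emph{(ii)} For all $v\in U$,
\[
|\cH^\Gamma(t,v)|\le K\Lambda,\qquad |R^\Gamma(t,h,v)-\cH^\Gamma(t,v)|\le K(\Lambda|h|+\Lambda^2h^2).
\]
\end{lemma}

\begin{proof}
Each of $\pi,c,a$ is a polynomial of degree at most two in $(h,\delta b,\delta\sigma,\delta\gamma)$, with no constant term and with coefficients bounded by $K\Lambda(1+|\bar x|)^{-2}$. When $\Psi=\Gamma$, bounded multiples of $\Gamma_j(t,h+\delta\gamma_j)$ are added to these polynomials. Now $\delta\varphi$, $\Gamma_j$ and $f$ are Lipschitz in their space variables, and $\Gamma_j(t,0)=0$. So (ii) follows from \eqref{delta}, the linear growth of $f$, and the bounds on $F$ and $G$.

In (i) we have $|\delta\varphi|\le K|h|$. Hence $\pi,c,a$ vanish at $h=0$, and their first two derivatives in $h$ are bounded by $K\Lambda(1+|h|)$. The chain rule gives $|\partial_h^2R^\Pi|\le K\Lambda^2(1+|h|)^2$. The bracket in the definition of $a$ now equals
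\[
(s_j+S_jh)\delta\gamma_j+\tfrac12(P+S_j)(\delta\gamma_j)^2,
\]
and the curve $h\mapsto(h,\pi,c)$ has first and second derivatives $n_1$ and $n_2$ at $0$. Therefore $F$ and $G$ are the first and second derivatives at $h=0$ of the sum of the first two terms in \eqref{res}. Thus $R^\Pi$ and its first two derivatives vanish at $0$, and Taylor's formula gives (i).
\end{proof}

We can now compute the first-order change of the cost.

\begin{lemma}\label{expansion}
For each $u\in\mathcal U_{ad}$ and almost every $t_0$,
\[
J(u^\eps)-J(\bar u)=\eps\,\E\big[\chi(t_0-)\cH^\Gamma(t_0,u(t_0))\big]+o(\eps)\qquad\text{as }\eps\downarrow0.
\]
\end{lemma}

\begin{proof}
\emph{Step 1: an exact identity.} Let $\theta=\rho\wedge T$. On $[0,\theta]$ define
\[
\tilde y(t)=\bar y(t)+p(t)\xi(t)+\tfrac12P(t)\xi(t)^2\quad\text{for }t<\rho,\qquad
\tilde y(\rho)=y^\eps(\rho)\quad\text{if }\rho<\infty .
\]
Evaluate $a$, $c$ and $R=R^\Psi$ at $h=\xi(t-)$ and $v=u^\eps(t)$, taking $\Psi=\Gamma$ on $E_\eps$ and $\Psi=\Pi$ elsewhere. The resulting processes are predictable.

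At a switch into $e_j$ at a time $t\le\theta$, the process $\tilde y-\bar y$ jumps from $\pi(t,h)$ to $\Psi_j(t,h+\delta\gamma_j)$. Outside $E_\eps$ this is the definition of $\Pi_j$. Inside $E_\eps$ we have $t=\rho$, and it is Lemma \ref{spike}(ii). So the jump is $c_j$ in both cases. Between switches, It\^o's formula gives the diffusion coefficient $c_0$ and the drift
\begin{align*}
&-Fh-\tfrac12Gh^2-\sum_j\lambda_j\big(s_jh+\tfrac12S_jh^2\big)\\
&\qquad+(p+Ph)\Big(\delta b-\sum_j\lambda_j\delta\gamma_j\Big)+(q+Qh)\delta\sigma+\tfrac12P(\delta\sigma)^2 .
\end{align*}
Compensating the jumps adds $\sum_j\lambda_jc_j$ to this drift. Hence
\begin{equation}\label{ito}
\dd(\tilde y-\bar y)=\big(a-Fh-\tfrac12Gh^2\big)\dd t+c\cdot\dd M .
\end{equation}
With $\tilde Z=\bar Z+c$, this says that $\tilde y$ solves the perturbed backward equation up to the residual:
\begin{equation}\label{approx}
-\dd\tilde y=\big[f(t,x^\eps,\tilde y,\tilde Z,u^\eps)-R\big]\dd t-\tilde Z\cdot\dd M\qquad\text{on }[0,\theta].
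\end{equation}

Put $\eta=y^\eps-\tilde y$ and $\zeta=Z^\eps-\tilde Z$. Then $-\dd\eta=(A\eta+B\cdot\zeta+R)\dd t-\zeta\cdot\dd M$ on $[0,\theta]$, where
\[
(A,B)(t)=\int_0^1(f_y,f_Z)\big(t,x^\eps(t-),(\tilde y+r\eta)(t-),(\tilde Z+r\zeta)(t),u^\eps(t)\big)\dd r .
\]
After $\theta$, set $(A,B)=(f_y,f_Z)$. These processes are bounded uniformly in $\eps$, and $B_j=0$ where $\lambda_j=0$. Let $\chi^\eps$ solve \eqref{adj3} with $(A,B)$ in place of $(f_y,f_Z)$. By the product rule, $\chi^\eps\eta+\int\chi^\eps R\,\dd t$ is a local martingale on $[0,\theta]$. Its supremum is integrable by Lemmas \ref{std} and \ref{calc}, so it is a martingale. Since $\xi(0)=0$, we obtain
\begin{equation}\label{exact}
J(u^\eps)-J(\bar u)=\eta(0)=\E\Big[\chi^\eps(\theta)\eta(\theta)+\int_0^\theta\chi^\eps R\,\dd t\Big].
\end{equation}

\emph{Step 2: the weights converge.} On $[0,\theta]$ we have $|h|\le\xi^*$. By Lemmas \ref{spike} and \ref{calc}(i), the distances from $(x^\eps,y^\eps,Z^\eps)$ and $(x^\eps,\tilde y,\tilde Z)$ to $(\bar x,\bar y,\bar Z)$, restricted to $[0,\theta]\setminus E_\eps$, tend to zero in $\dd t\otimes\dd\mathbb P$-measure. On this set $u^\eps=\bar u$. Moreover, $\nabla f$ is Lipschitz and $E_\eps$ has measure at most $\eps$. Thus $(A,B)\to(f_y,f_Z)$ boundedly and in measure. Lemma \ref{std}(ii) and dominated convergence give
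\begin{equation}\label{weights}
\E\sup_t|\chi^\eps(t)-\chi(t)|^2\le K\,\E\int_0^T\chi^2\big(|A-f_y|^2+|B-f_Z|^2\big)\dd t\longrightarrow0 .
\end{equation}

\emph{Step 3: the remainders.} If $\rho<\infty$, then $\eta(\theta)=0$. Otherwise $\eta(\theta)=R_T(\xi(T))$, where
\[
R_T(h)=g(\bar x(T)+h)-g(\bar x(T))-p(T)h-\tfrac12P(T)h^2
\]
is $o(h^2)$ and is bounded by $Kh^2$. Consider the random function
\[
m(r)=\sup_{0<|h|\le r}\frac{|R_T(h)|}{h^2}+\int_0^T\sup_{0<|h|\le r}\frac{|R^\Pi(t,h,\bar u(t))|}{h^2}\,\dd t,\qquad m(0)=0,
\]
which does not depend on $\eps$. By Lemma \ref{calc}(i), $m(r)\le K(1+r)^2\int_0^T\Lambda^2\dd t$. By the same lemma and dominated convergence, $m(r)\downarrow0$ a.s.\ as $r\downarrow0$. So $m(\xi^*)$ tends to zero in probability and is bounded in every $L^k$. It therefore tends to zero in every $L^k$. The variable $\ell=(\int_{t_0}^{t_0+\eps}\Lambda^2\dd t)^{1/2}$ also tends to zero in every $L^k$. By the definition of $m$, Lemma \ref{calc}(ii) and the Cauchy--Schwarz inequality,
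\[
|\eta(\theta)|+\int_{[0,\theta]\setminus E_\eps}|R|\,\dd t+\int_{E_\eps}|R-\cH^\Gamma(t,u(t))|\,\dd t
\le(\xi^*)^2m(\xi^*)+K\sqrt\eps\,\xi^*\ell+K(\xi^*\ell)^2 .
\]
The right-hand side is $o(\eps)$ in $L^2$, by Lemma \ref{spike}(i) and H\"older's inequality. As $\sup|\chi^\eps|$ is bounded in $L^2$, identity \eqref{exact} becomes
\[
J(u^\eps)-J(\bar u)=\int_{t_0}^{t_0+\eps}\E\big[I_{\{t\le\rho\}}\chi^\eps(t)\cH^\Gamma(t,u(t))\big]\dd t+o(\eps).
\]
By \eqref{weights} and $\mathbb P(\rho<\infty)\to0$, we have $\sup_t\|I_{\{t\le\rho\}}\chi^\eps(t)-\chi(t)\|_2\to0$. Replacing $I_{\{t\le\rho\}}\chi^\eps$ by $\chi$ thus changes the integral by at most $o(1)\int_{t_0}^{t_0+\eps}\|\Lambda(t)\|_2\,\dd t$. The assertion follows at every common Lebesgue point $t_0$ of the integrable functions $\|\Lambda(t)\|_2$ and $\E[\chi(t-)\cH^\Gamma(t,u(t))]$.
\end{proof}

This brings us to the corrected maximum principle.

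\begin{theorem}\label{main}
Under \emph{(A1)--(A2)}, let $\bar u$ minimize $J$ over $\mathcal U_{ad}$ for the scalar system \eqref{sys}. Let $\Gamma$, $\chi$ and $\cH^\Gamma$ be given by Lemma \ref{field}, \eqref{adj3} and \eqref{Ham}. Then, outside one $\dd t\otimes\dd\mathbb P$-null set,
\begin{equation}\label{MP}
\chi(t-)\,\cH^\Gamma(t,v)\ge0\qquad\text{for all }v\in U.
\end{equation}
\end{theorem}

\begin{proof}
Fix $v$, and let $C$ be the predictable set on which $\chi(t-)\cH^\Gamma(t,v)<0$. Take $u=v$ on $C$ and $u=\bar u$ elsewhere. Lemma \ref{expansion} and optimality give $\E[I_C\,\chi(t-)\cH^\Gamma(t,v)]\ge0$ for almost every $t$. Hence $C$ is null. Since $\cH^\Gamma(t,\cdot)$ is continuous, it suffices to let $v$ run through a countable dense subset of $U$.
\end{proof}

\begin{corollary}\label{cor}
In the situation of Theorem \ref{main}, suppose that $f_{\kappa_j}>-\lambda_j$ along the optimal trajectory wherever $\lambda_j>0$. (This is automatic if $f$ does not depend on $\kappa$.) Then \eqref{MP} holds without the factor $\chi$. Moreover, the printed inequality \eqref{printed} holds in each of the following cases:
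\begin{itemize}
\item[(a)] $\gamma$ does not depend on the control;
\item[(b)] $b,\sigma,\gamma,f,g$ are affine in $(x,y,Z)$.
\end{itemize}
\end{corollary}

\begin{proof}
The process $\chi$ is a stochastic exponential with jump factors $1+f_{\kappa_j}/\lambda_j>0$, so it and its left limits are positive. In case (a) we have $\delta\gamma_j(t,0,v)=0$, whence $\cH^\Gamma=\cH^\Pi$.

In case (b) we have $P=Q=S=0$. Then $R^\Pi(t,h,\bar u(t))$ is affine in $h$ and $o(h^2)$, so it vanishes, and so does $R_T$. Let $\xi$ now denote the displacement of the system restarted at $\tau_n$ from $\bar x(\tau_n)+h$. The computation leading to \eqref{approx} shows that $\bar y(t)+p(t)\xi(t)$ solves its backward equation. Hence $V_n(h)=p(\tau_n)h$, and $\Gamma_j=\Pi_j$ almost everywhere on $\{\lambda_j>0\}$. These are the only values that enter \eqref{Ham}.
\end{proof}

Two examples show that neither correction can be dropped. In both, $U=[0,1]$, $x_0=0$, $D=2$ and $\lambda_{12}=\lambda_{21}=1$. Then $\lambda_1+\lambda_2=1$, and $N=\Phi_1+\Phi_2$ is a Poisson process of rate one. The first example exhibits in our model the phenomenon found in \cite{MMT}.

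\begin{example}[The jump term]\label{ex1}
Let $\phi(x)=x-\arctan x$, whose derivatives of all positive orders are bounded. For $\beta\ge0$, take
\[
b=\gamma_1=\gamma_2=u,\qquad\sigma=0,\qquad f=-\phi(u),\qquad g=\beta\phi(x).
\]
Then $\dd x=u\,\dd N$. On $[0,\infty)$ the function $\phi$ is nonnegative and convex with $\phi(0)=0$, hence superadditive. Therefore $\phi(x(T))\ge\int_0^T\phi(u)\,\dd N$, and
\[
J(u)\ge(\beta-1)\,\E\int_0^T\phi(u(t))\,\dd t,\qquad J(0)=0 .
\]
So $\bar u\equiv0$ is optimal for $\beta\ge1$. Since $\phi'(0)=\phi''(0)=0$, the processes $p,q,s,P,Q,S$ all vanish, and $\chi\equiv1$. Thus
\[
\cH^\Pi(t,v)=-\phi(v)<0\qquad\text{for every }v\in(0,1],
\]
which contradicts \eqref{printed}. On the other hand, $\Gamma_j(t,h)=\beta\phi(h)$ and $\cH^\Gamma(t,v)=(\beta-1)\phi(v)$. Hence \eqref{MP} holds exactly for those $\beta$ for which $\bar u\equiv0$ is optimal.
\end{example}

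The second example borrows the generator with which Barles et al.\ \cite{BBP} showed that comparison can fail for backward equations with jumps.

\begin{example}[The weight]\label{ex2}
Let $b,\sigma,\gamma,g$ be zero. Take $f=u-2\kappa_2$ in regime $e_1$ and $f=u-2\kappa_1$ in regime $e_2$. Then $\dd\chi=-2\chi(t-)(\dd N-\dd t)$, so $\chi(t)=e^{2t}(-1)^{N(t)}$. The product rule gives $J(u)=\E\int_0^T\chi(t)u(t)\,\dd t$. Therefore $\bar u(t)=I_{\{N(t-)\text{ is odd}\}}$ is optimal. Here
\[
\cH^\Pi(t,v)=\cH^\Gamma(t,v)=v-\bar u(t),
\]
which equals $-1$ at $v=0$ on a set of positive measure. So \eqref{printed} fails although the jumps are uncontrolled, whereas \eqref{MP} holds.
\end{example}

\begin{remark}
The examples correspond to two steps of \cite{ZL}. The proof of Lemma 6 there uses $\E|x_1(t)|^{2k}=O(\eps^k)$ for the first-order variation $x_1$. In Example \ref{ex1}, $x_1(T)$ is a multiple of a Poisson variable of mean $\eps$, so all these moments are of order $\eps$. Later, the factor $\chi$ is dropped from the variational inequality, although the hypotheses do not make it positive.
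\end{remark}

\section{Concluding remarks}\label{sec5}

Under (A1)--(A2), the corrected principle for the scalar system follows from the identity \eqref{exact}, Taylor's formula for the residual, and the bound $\|\xi^*\|_k\le K\sqrt\eps$. No rate of convergence is needed for the backward components. The price of controlled jumps is the function $\Gamma$, which is defined by restarting the system. It cannot in general be recovered from the adjoint processes, since in Example \ref{ex1} these are the same for every $\beta$. Two extensions are not covered by the argument.
\begin{itemize}
\item Stopping at the first switch relies on a finite jump intensity. Noise of infinite activity would require a separate treatment of the small jumps.
\item In a fully coupled system, the forward coefficients depend on $(y,Z)$. The bound on $\xi^*$ could then no longer be obtained from the forward equation alone.
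\end{itemize}

\appendix
\section{Proof of Lemma \ref{std}}

We use the following form of the Burkholder--Davis--Gundy inequalities (see \cite{HJ}). If $L$ is a square-integrable martingale with $L(0)=0$ and $k\ge2$, then $\E\sup_t|L(t)|^k$ is comparable to $\E\langle L\rangle_T^{k/2}+\E\sum_{t\le T}|\Delta L(t)|^k$, with constants depending only on $k$. For $L=\int Z\cdot\dd M$, the latter quantity is
\[
\E\Big(\int_0^T\sum_{j=0}^D\lambda_jZ_j^2\,\dd t\Big)^{k/2}+\E\int_0^T\sum_{j=1}^D\lambda_j|Z_j|^k\dd t .
\]
The upper bound and H\"older's inequality give (i). Part (ii) follows from (i) by Picard iteration and Gronwall's inequality. Since the $\lambda_j$ take finitely many values, the lower bound gives
\begin{equation}\label{lower}
\Big\|\Big(\int_0^T|Z|^2\dd t\Big)^{1/2}\Big\|_k\le K\Big\|\sup_t|L(t)|\Big\|_k
\end{equation}
whenever $Z_j=0$ on $\{\lambda_j=0\}$.

For (iii), work first on $[T-\delta,T]$ with $\delta\le1$. Let $\|(Y,Z)\|$ be the left-hand side of (iii) on this interval. Given $(Y,Z)$ of finite norm, the representation property provides a unique $(Y',Z')$ with the prescribed terminal value and $-\dd Y'=\psi(t,Y,Z)\dd t-Z'\cdot\dd M$. By Doob's inequality, \eqref{lower} and the Cauchy--Schwarz inequality,
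\[
\|(Y',Z')\|\le K\Big\||Y'(T)|+\int_{T-\delta}^T|\psi(t,0,0)|\dd t\Big\|_k+K\sqrt\delta\,\|(Y,Z)\| .
\]
Differences satisfy the same bound without the first term. So the map is a contraction when $K\sqrt\delta\le\frac12$, and its fixed point satisfies the required estimate. Repeating this on finitely many intervals proves (iii).

For the statements on $[\tau,T]$, multiply the coefficients by $I_{(\tau,T]}$. In (ii), take $X-X(\tau)$, extended by zero before $\tau$, as the unknown. \hfill$\Box$

\end{document}
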